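\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,enumitem}
\usepackage[algo2e,ruled]{algorithm2e}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\e}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Optimal Value Estimation\\in Stochastic Convex Decision-Making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples are needed to estimate the average optimal value of a population of stochastic convex programs. This problem includes the value of information with continuous actions, and nested expectations with a convex Lipschitz outer function. Without smoothness or margin assumptions, the published bounds for accuracy $\e$ are $\Omega(\e^{-2})$ and the $O(\e^{-2}\log^2(1/\e))$ of multilevel Monte Carlo. We show that the answer is $\Theta(\e^{-2}\log(1/\e))$, with constants that do not depend on the dimension. Our estimator runs capped early-stopping policies that choose a regularization strength, and measures their rewards by oversampling. On a single program it has bias $\e$, bounded variance, and expected sample size $O(\log(1/\e))$. Early stopping is essential: if the sample size of each program is fixed before its samples are seen, the complexity grows by a factor of order exactly $\log\log(1/\e)$.
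\end{abstract}

\section{Introduction}

Before paying for information, a decision maker would like to know how well they could do once they have it. This is an average, over the situations that the information may reveal, of the best expected payoff in each. Solving every situation accurately is wasteful, since only the average matters. Solving each one roughly introduces a bias that averaging does not remove. In this paper we find the optimal compromise when payoffs are concave in the action.

\paragraph{A motivating example.}
A retailer is offered a demand forecasting service. Given a forecast, it would split its stock among thousands of stores so as to maximize expected profit. Profit is concave in the allocation but not smooth, and many allocations can be nearly tied. A simulator produces forecasts and, for each forecast, any number of demand scenarios. How many scenarios are needed to price the service?

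\paragraph{The model.}
Tasks are drawn i.i.d.\ from an unknown population. Each task is a distribution over bounded, concave, Lipschitz payoff functions on a convex subset of the unit ball of $\R^d$. Its value is the maximum of the expected payoff. The estimator samples payoffs from any tasks it likes, and must find the mean value of a task with root mean squared error $\e$.

\paragraph{A baseline strategy.}
Multilevel Monte Carlo (MLMC) \cite{giles} estimates the value with $4^\ell$ samples for $\ell=1,\dots,L\approx\log_2(1/\e)$, and averages the differences between consecutive levels, using fewer tasks at higher levels. Each difference has cost of order $4^\ell$ and variance of order $4^{-\ell}$. Hence every level contributes equally to the cost and equally to the variance, and the total is of order $\e^{-2}L^2$. The bound improves to $\e^{-2}$ when near-ties are rare \cite{goda}. In general, the literature leaves open whether either logarithm is necessary.

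\paragraph{Challenges.}
The variance comes from indecision. If the expected payoff is flat, the empirical maximizer jumps across the action set at every level. Regularization prevents the jumps but loses reward, and the right amount depends on both the task and the level. Moreover, the choice must be reliable, which takes extra samples, and we cannot afford these at every level.

Our starting point is the approach of Cesa-Bianchi, Cesari, Mansour, and Perchet \cite{roi} to return on investment (ROI) maximization. They work with nested families of capped early-stopping policies. The reward of a policy cannot be estimated without bias from its own samples, so they \textsl{oversample}: one extra block, ignored by the decisions, evaluates the whole family and drives an elimination procedure. We use this idea twice, first to eliminate regularization strengths within a task, and then to measure the difference in reward between consecutive policies.

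\paragraph{Main contributions.}
Our main result is an estimator of the optimal value of an arbitrary Lipschitz stochastic convex program with bias $O(2^{-L})$, second moment $O(1)$, and expected sample size $O(L)$, all with universal constants (Theorem~\ref{t:single}). It is built on a policy called Capped Regularizer Elimination (Algorithm~\ref{a:care}, CARE). Averaging over tasks gives cost $O(\e^{-2}\log(1/\e))$ in every dimension, and a one-dimensional example shows that this is tight (Theorem~\ref{t:pop}). Without early stopping the complexity is $\Theta(\e^{-2}\log(1/\e)\log\log(1/\e))$ (Theorem~\ref{t:batch}). Finally, the improvement does not extend to nonconvex Lipschitz functions of a mean, for which MLMC is optimal (Appendix~\ref{s:imposs}).

\paragraph{Limitations.}
We count samples. Each sample is used in $O(\log(1/\e))$ projections and evaluations of payoffs or supergradients, so we claim no saving in arithmetic. Our constants are large. We assume bounded payoffs and a uniform Lipschitz constant, whereas the MLMC bound needs only second moments. The lower bounds concern black-box access, with no side information linking different tasks.

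\section{Related Work}

\paragraph{Nested expectations.}
The closest work is by Giles and Goda \cite{goda}, on the value of information with finitely many actions. They prove the bound $O(\e^{-2}\log^2(1/\e))$, with a constant that grows with the number of actions, and the bound $O(\e^{-2})$ under margin assumptions. See \cite{bujok} for piecewise linear functions of a scalar mean. For nonsmooth Lipschitz outer functions, the squared logarithm \cite{giles} remains the classical bound in recent work \cite{quantum,sen}. Adaptive inner sample sizes were used in \cite{broadie,haji} to estimate loss probabilities. There they save effort on scenarios far from a threshold. Here they keep the decision stable when actions are tied.

\paragraph{Bias reduction in stochastic optimization.}
Evaluating a candidate solution on fresh samples is classical \cite{mak}, and telescoping over learned policies appears in option pricing \cite{belomestny}. Drawing the level at random follows Rhee and Glynn \cite{rhee}. Blanchet, Glynn, and Pei \cite{pei} obtain unbiased estimators of optimal values under smoothness and nondegeneracy conditions. Asi et al.\ \cite{asi} estimate the minimizer of a strongly convex function with small bias, paying one logarithm in cost and one in variance.

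\paragraph{Stability and regularization.}
Two runs of a stochastic first-order method that reaches accuracy $\e$ in order $\e^{-2}$ steps can end a constant distance apart \cite{ahn}. For our policies, on any fixed task, the expected squared distances between consecutive levels have a bounded \textsl{sum}. We borrow regularized dual averaging \cite{xiao} with linear weights \cite{lacoste}, comparisons in the style of Lepski \cite{lepski}, and, in the analysis, Richardson extrapolation in the regularization parameter \cite{bach}.

\paragraph{Populations of coins.}
Lee and Valiant \cite{lee} estimate the fraction of positive coins when biases are bounded away from the threshold, and prove lower bounds against fully adaptive algorithms. Their rule of abandoning a coin once its running majority fails is the model for our voting rule. The paper \cite{roi} has the same two-level sampling structure, but it learns an accept/reject policy and does not consider the estimation of optimal values.

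\section{Setting and Notation}

Let $\cA$ be a nonempty compact convex subset of the Euclidean unit ball of $\R^d$. A \textsl{payoff} is a concave $1$-Lipschitz function $U\colon\R^d\to\R$ with $|U|\le1$ on $\cA$. A \textsl{task} is a distribution $\cD$ over payoffs. Its expected payoff and its \textsl{value} are
\[
v(a)=\E_{U\sim\cD}[U(a)],\qquad V=V(\cD)=\max_{a\in\cA}v(a).
\]
A \textsl{sample} is a draw $U\sim\cD$, whose values and supergradients can be evaluated anywhere. The protocol is as follows.
\begin{enumerate}[nosep]
\item Hidden tasks $\cD_1,\cD_2,\dots$ are drawn i.i.d.\ from an unknown population.
\item At each step the estimator picks an index $n$, using its past observations and its own randomness, and receives a fresh sample from $\cD_n$.
\item It eventually stops and returns an estimate of $\E[V(\cD_1)]$. Its \textsl{cost} is the number of samples drawn.
\end{enumerate}
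Let $T^\star(\e)$ be the infimum of all $T$ such that, for every $d$ and $\cA$, some estimator has root mean squared error at most $\e$ and expected cost at most $T$ for every population. A \textsl{batch} estimator visits each task once and fixes its number of samples before seeing any of them. That number may be random and may depend on earlier tasks. Standard MLMC is of this type. We define $T^\star_{\mathrm{batch}}(\e)$ by restricting to batch estimators.

The model contains nested expectations with a convex outer function. Let $f\colon\R^d\to\R$ be convex and $1$-Lipschitz with $f(0)=0$, and let $X$ be a random vector in the unit ball. Take $\cA$ to be the unit ball, $c(a)=\max_{\|x\|\le1}\{\langle a,x\rangle-f(x)\}$, and $U(a)=(\langle a,X\rangle-c(a))/3$. Then $V=f(\E X)/3$.

As in \cite{roi}, a \textsl{policy} consists of a rule for when to stop sampling a task and a decision, which for us is an action $\hat a\in\cA$. Its \textsl{reward} $v(\hat a)$ is never observed. Throughout, $C$ denotes a universal constant that may change from line to line.

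\section{Estimating the Value of One Task (CARE)}

Fix a task and an integer $L\ge2$. For $k\ge0$, let
\[
\lambda_k=2^{-k}/\sqrt L,\qquad n_k=\lambda_k^{-2}=4^kL .
\]
We construct policies $\pi_1,\dots,\pi_L$. Policy $\pi_\ell$ aims at accuracy $\lambda_\ell$, and chooses its regularization strength among $\lambda_1,\dots,\lambda_\ell$.

\paragraph{Learning with a given regularizer.}
Given $\lambda>0$ and samples $U_1,\dots,U_n$, the routine $\mathrm{Learn}(\lambda)$ computes, for $t=1,\dots,n$,
\[
z_t=\mathrm{Proj}_{\cA}\Bigl(\frac{2}{\lambda t(t+1)}\sum_{s<t}s\,g_s\Bigr),\qquad g_t\in\partial U_t(z_t),
\]
where $\partial$ denotes the superdifferential. It returns $\frac{2}{n(n+1)}\sum_{t\le n}t\,z_t$.

\paragraph{Oversampling to vote.}
We weaken the regularization only if doing so beats all the substantially stronger choices. A \textsl{ballot} at level $\ell$ draws $4n_\ell$ fresh samples and uses them to compute $b_k=\mathrm{Learn}(\lambda_k)$ for every $k=0,\dots,\ell$. It then draws $n_\ell$ more samples, with average $\hat v$. Writing $\hat\Phi_k(a)=\hat v(a)-\lambda_k\|a\|^2/2$, it computes
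\[
S_k=n_\ell\lambda_k\Bigl(\hat\Phi_k(b_k)-\max_{0\le j\le k-2}\hat\Phi_k(b_j)\Bigr),\qquad k=2,\dots,\ell .
\]
Index $k$ receives a \textsl{yes} if $S_k>\kappa$ and a \textsl{no} otherwise. Here $\kappa$ is a universal constant, fixed in Lemma~\ref{l:ballot}.

\paragraph{Capping the votes.}
One ballot errs with constant probability. Wrongly accepting index $k$ moves the decision by about $2^{k-\ell}$, so larger indices must survive more ballots. Unnecessary indices are typically eliminated after a constant number of them.

\begin{algorithm2e}[h]
\DontPrintSemicolon\LinesNumbered
\KwIn{number of levels $L$, level $\ell\in\{1,\dots,L\}$}
accept index $1$, and let the candidates be $2,\dots,\ell$, with caps $m_k=\lceil 4^{k-\ell}L\rceil$\;
\For{$t=1,2,\dots$, as long as a candidate remains}{
run a ballot at level $\ell$\;
reject and remove every candidate that has received more no votes than yes votes\;
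accept and remove every remaining candidate $k$ with $m_k=t$\;
}
let $K$ be the largest accepted index\;
\Return $\hat a_\ell=\mathrm{Learn}(\lambda_K)$, computed from $4n_\ell$ fresh samples\;
\caption{Capped Regularizer Elimination (CARE), the policy $\pi_\ell$\label{a:care}}
\end{algorithm2e}

\paragraph{A key observation.}
As regularization is removed, the norm of the regularized maximizer increases, and it cannot exceed one. This gives each task a bounded budget for moving its decision. We show that the same budget pays for the long sequences of ballots. The proof is in Appendix~\ref{s:upper}.

\begin{lemma}\label{l:key}
For every task there are numbers $\omega_1,\dots,\omega_L$ with $\sum_\ell\omega_\ell^2\le8/3$ such that:
\begin{enumerate}[label=(\roman*),nosep]
\item the expected cost of $\pi_\ell$ is at most $Cn_\ell(1+L\omega_\ell^2)$;
\item $V-\E[v(\hat a_\ell)]\le C\lambda_\ell$;
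\item for $\ell\ge2$, \ $\E\|\hat a_\ell-\hat a_{\ell-1}\|^2+n_\ell\,\E\bigl(v(\hat a_\ell)-v(\hat a_{\ell-1})\bigr)^2\le C(\omega_\ell^2+\omega_{\ell-1}^2+1/L)$.
\end{enumerate}
\end{lemma}

\paragraph{Oversampling to estimate.}
Draw $J$ with $\P(J=\ell)=1/n_\ell$ for $2\le\ell\le L$, and $J=1$ otherwise. Run $\pi_1$ to get an action $\hat a$, and draw one more sample $U$. If $J\ge2$, also run $\pi_J$ and $\pi_{J-1}$, and then draw fresh samples $U_1,\dots,U_{n_J}$. Return
\begin{equation}\label{e:F}
F=U(\hat a)+\I\{J\ge2\}\sum_{s=1}^{n_J}\bigl(U_s(\hat a_J)-U_s(\hat a_{J-1})\bigr).
\end{equation}

\begin{theorem}\label{t:single}
For every dimension, action set, task, and integer $L\ge2$, the estimator \eqref{e:F} has expected cost at most $CL$ and satisfies
\[
0\le V-\E[F]\le C2^{-L},\qquad \E[F^2]\le C .
\]
\end{theorem}

\begin{proof}
Condition on $J=\ell\ge2$ and on the two actions. The summands in \eqref{e:F} are then i.i.d., with mean $v(\hat a_\ell)-v(\hat a_{\ell-1})$ and variance at most $\|\hat a_\ell-\hat a_{\ell-1}\|^2$. Since $\P(J=\ell)=1/n_\ell$, the expectations telescope to $\E[F]=\E[v(\hat a_L)]$, and Lemma~\ref{l:key}(ii) bounds the bias. By part (iii),
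\[
\E[F^2]\le2+C\sum_{\ell=2}^L(\omega_\ell^2+\omega_{\ell-1}^2+1/L)\le C .
\]
Policy $\pi_1$ runs no ballots and draws $16L$ samples. By part (i), the expected cost is therefore at most $16L+1+C\sum_{\ell=2}^L(1+L\omega_\ell^2+L\omega_{\ell-1}^2)\le CL$.
\end{proof}

\section{Estimating the Value of a Population}

We now average over tasks. The resulting estimator treats all tasks alike and never returns to one, yet it is optimal among all estimators.

\begin{theorem}\label{t:pop}
As $\e\to0$, \ $T^\star(\e)=\Theta\bigl(\e^{-2}\log(1/\e)\bigr)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{t:single}, the average of \eqref{e:F} over $N$ tasks has mean squared error at most $C/N+C4^{-L}$ and expected cost at most $CNL$. Take $N$ of order $\e^{-2}$ and $L=\log_2(1/\e)+O(1)$. The lower bound is Lemma~\ref{l:adaptive} in Appendix~\ref{s:lower}.
\end{proof}

It follows that the cost in Theorem~\ref{t:single} is optimal for the stated bias and second moment. The next result shows that it cannot be attained by changing only the allocation of samples to tasks and the way they are combined.

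\begin{theorem}\label{t:batch}
As $\e\to0$, \ $T^\star_{\mathrm{batch}}(\e)=\Theta\bigl(\e^{-2}\log(1/\e)\log\log(1/\e)\bigr)$.
\end{theorem}

\begin{proof}
Set every cap in CARE to $M=\lceil\log_2L\rceil$, and always draw the samples for $M$ ballots. The cost of \eqref{e:F} is then determined by $J$, and its expectation is at most $CLM$. Parts (ii) and (iii) of Lemma~\ref{l:key} still hold, as checked at the end of its proof. Averaging as before gives the upper bound. The lower bound is Lemma~\ref{l:batch}.
\end{proof}

\section{Conclusions and Open Problems}

Estimating the mean optimal value of a population of stochastic convex programs costs one logarithmic factor more than estimating a mean, uniformly in the dimension (Theorem~\ref{t:pop}). This rate requires sequential sampling within tasks (Theorem~\ref{t:batch}). We do not know whether it holds when every supergradient evaluation is charged, when the Lipschitz constant has only a finite second moment, or for values of convex-concave games.

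\appendix

\section{Technical Lemmas for Theorem~\ref{t:single}}\label{s:upper}

Let $r(a)=\|a\|^2/2$ and $\Phi_k=v-\lambda_kr$. Let $a_k$ be the maximizer of $\Phi_k$ on $\cA$, and put $V_k=\Phi_k(a_k)$. By strong concavity, for $b\in\cA$,
\begin{equation}\label{e:growth}
\Gamma_k(b):=V_k-\Phi_k(b)\ge\tfrac{\lambda_k}{2}\|b-a_k\|^2 .
\end{equation}
Define $R_k=2V_k-V_{k-1}$ for $k\ge1$, and $\psi_k=R_k-R_{k-1}$ for $k\ge2$.

\begin{lemma}\label{l:path}
For every $b\in\cA$:
\begin{enumerate}[label=(\alph*),nosep]
\item $\psi_k\ge\lambda_k\|a_k-a_{k-1}\|^2$ and $\sum_{k\ge2}\psi_k/\lambda_k\le1$;
\item $R_k-2\Gamma_k(b)\le v(b)\le R_{k+1}+\Gamma_k(b)$ for $k\ge1$;
\item $\psi_k\le3\Gamma_k(b)+\Gamma_j(b)$ for $0\le j\le k-2$;
\item if $i\ge1$ and $\lambda_k\psi_k\le h^2$ for all $k>i$, then $\lambda_k\Gamma_k(b)\le\max\{\lambda_i\Gamma_i(b),2h^2\}$ for all $k\ge i$.
\end{enumerate}
\end{lemma}

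\begin{proof}
Since $v=2\Phi_k-\Phi_{k-1}$, we have $R_k-v(b)=2\Gamma_k(b)-\Gamma_{k-1}(b)$. Using this at $k$ and at $k+1$ gives (b). Subtracting consecutive instances gives
\begin{equation}\label{e:psi}
\psi_k=2\Gamma_k(b)-3\Gamma_{k-1}(b)+\Gamma_{k-2}(b).
\end{equation}
Taking $b=a_{k-1}$ and using \eqref{e:growth} proves the first part of (a). The numbers $s_k=(V_k-V_{k-1})/\lambda_k$ lie in $[0,1/2]$, because $\Phi_k-\Phi_{k-1}=\lambda_kr$. Since $\psi_k/\lambda_k=2(s_k-s_{k-1})$, the second part follows.

The map $\lambda\mapsto\max_\cA(v-\lambda r)-(v(b)-\lambda r(b))$ is convex and nonnegative. Hence $\Gamma_{k-2}(b)\le\Gamma_k(b)+\Gamma_j(b)$ for $j\le k-2$, and \eqref{e:psi} gives (c). For $k>i$, \eqref{e:psi} also gives $\lambda_k\Gamma_k(b)\le\frac34\lambda_{k-1}\Gamma_{k-1}(b)+\frac12h^2$, and (d) follows by induction.
\end{proof}

From now on we fix a level $\ell\in\{1,\dots,L\}$ and write $h=\lambda_\ell$, so that $n_\ell=h^{-2}$.

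\begin{lemma}\label{l:learn}
If $b=\mathrm{Learn}(\lambda_k)$ is computed from $4n_\ell$ samples, then $\theta=\lambda_k\Gamma_k(b)/h^2$ satisfies $\E[\theta^2]\le1$.
\end{lemma}

\begin{proof}
Write $\lambda=\lambda_k$, $n=4n_\ell$, and $P_t(a)=\sum_{s\le t}s(\langle g_s,a\rangle-\lambda r(a))$. The point $z_t$ maximizes $P_t-t\langle g_t,\cdot\rangle$ on $\cA$, and this function is strongly concave with modulus $\lambda t(t+1)/2$. Since $\|g_t\|\le1$,
\[
\max_\cA P_t\le P_t(z_t)+\frac{t^2}{\lambda t(t+1)}\le\max_\cA P_{t-1}+t\bigl(\langle g_t,z_t\rangle-\lambda r(z_t)\bigr)+\frac1\lambda .
\]
Summing over $t$, comparing with $P_n(a_k)$, and using the concavity of $U_t$, we obtain
\[
\sum_{t\le n}t\bigl(U_t(a_k)-U_t(z_t)-\lambda r(a_k)+\lambda r(z_t)\bigr)\le n/\lambda .
\]
Thus $Z=\sum_tt\,\Gamma_k(z_t)$ satisfies $0\le Z\le n/\lambda+\sum_tt\xi_t$, where the $\xi_t=(v-U_t)(a_k)-(v-U_t)(z_t)$ are martingale differences. Their conditional variances are at most $\|a_k-z_t\|^2\le2\Gamma_k(z_t)/\lambda$. Therefore $\E[Z]\le n/\lambda$ and
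\[
\E[Z^2]\le n^2/\lambda^2+(2n/\lambda)\E[Z]\le3n^2/\lambda^2 .
\]
By convexity of $\Gamma_k$ we have $\Gamma_k(b)\le2Z/n^2$, so $\E[\theta^2]\le12/(nh^2)^2\le1$.
\end{proof}

The next lemma says that one block of extra samples evaluates all the actions of a ballot, with no loss from a union bound. The reason is that concavity forces the noise to be almost linear on nearly optimal actions.

\begin{lemma}\label{l:uniform}
Fix $i\ge0$ and a set $B\subset\cA$ with $|B|\le L+1$. Let $\hat v$ be the average of $n_\ell$ samples, and let $e(b)=(\hat v-v)(b)-(\hat v-v)(a_i)$. There is a random variable $\zeta\ge0$ with $\E[\zeta^2]\le C$ such that
\[
|e(b)|\le\tfrac34\Gamma_k(b)+\zeta h^2/\lambda_k
\]
for all $b\in B$ and all $k$ with $\lambda_k\Gamma_k(a_i)\le2h^2$.
\end{lemma}

\begin{proof}
By optimality of $a_i$, there is $\bar g\in\partial v(a_i)$ with $\langle\bar g-\lambda_ia_i,b-a_i\rangle\le0$ for all $b\in\cA$. Every supergradient of a finite expectation of concave functions is the expectation of a measurable selection of their supergradients \cite{bertsekas}. So $\bar g=\E[g]$ for some $g=g(U)\in\partial U(a_i)$, and $\|g\|\le1$. Expanding the fourth power shows that the sample average $\hat g$ satisfies $\E\|\hat g-\bar g\|^4\le48h^4$.

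For $b\in B$, put $\delta=\|b-a_i\|$ and
\[
Y_b=U(a_i)+\langle g,b-a_i\rangle-U(b)\in[0,2\delta].
\]
Let $y_b$ be its mean and $\hat y_b$ its sample average. Then $e(b)=\langle\hat g-\bar g,b-a_i\rangle-(\hat y_b-y_b)$. Since $r$ is $1$-Lipschitz on $\cA$, for every $k$ we have
\[
y_b\le\lambda_i\delta+v(a_i)-v(b)\le2\lambda_0\delta+\Gamma_k(b).
\]
The variance of $Y_b$ is at most $2\delta y_b$. Let $s\ge0$ and $t=\ln(2L+2)+s$. By Bernstein's inequality, with probability at least $1-e^{-s}$, for all $b\in B$ and all $k$,
\[
|\hat y_b-y_b|\le2h\sqrt{\delta y_bt}+2\delta h^2t
\le2h\delta\sqrt{2\lambda_0t}+\tfrac12\Gamma_k(b)+4\delta h^2t
\le\tfrac12\Gamma_k(b)+h\delta(1+6\lambda_0t).
\]
As $\lambda_0=L^{-1/2}$, we have $\lambda_0t\le2+s$. Hence there is a random variable $\xi\ge0$ with $\E[\xi^4]\le C$ such that $|e(b)|\le\frac12\Gamma_k(b)+\xi h\|b-a_i\|$ for all $b\in B$ and all $k$.

If $\lambda_k\Gamma_k(a_i)\le2h^2$, then \eqref{e:growth} gives $\|b-a_i\|\le\sqrt{2\Gamma_k(b)/\lambda_k}+2h/\lambda_k$. Therefore $\xi h\|b-a_i\|\le\frac14\Gamma_k(b)+(2\xi^2+2\xi)h^2/\lambda_k$. Take $\zeta=2\xi^2+2\xi$.
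\end{proof}

We now define the index that CARE tries to find. Let
\[
x_k=\lambda_k\psi_k/h^2,\qquad w_k=h/\lambda_k=2^{k-\ell},\qquad
i_\ell=\max\bigl(\{1\}\cup\{k\ge2:x_k>1\}\bigr).
\]
Lemma~\ref{l:path}(a) gives $\psi_k\le\lambda_k$, so $i_\ell\le\ell$. Lemma~\ref{l:path}(d) applies with $i=i_\ell$. Together with \eqref{e:growth} and $\psi_j\le h^2/\lambda_j$ for $j>i$, it gives
\begin{equation}\label{e:quiet}
\lambda_k\Gamma_k(a_i)\le2h^2,\qquad\|a_k-a_i\|\le2w_k,\qquad0\le R_k-R_i\le2hw_k\qquad(k\ge i=i_\ell).
\end{equation}
Call a ballot \textsl{misleading} if some $k\ge i_\ell+2$ receives a yes.

\begin{lemma}\label{l:ballot}
There is a universal $\kappa>0$ for which a ballot is misleading with probability at most $1/16$, and each $k\in\{2,\dots,\ell\}$ receives a no with probability at most $C/(1+x_k)^2$.
\end{lemma}

\begin{proof}
Let $\theta_j=\lambda_j\Gamma_j(b_j)/h^2$, so that $\E[\theta_j^2]\le1$ by Lemma~\ref{l:learn}. We apply Lemma~\ref{l:uniform} conditionally on $B=\{b_0,\dots,b_\ell\}$, which is independent of $\hat v$. For any choice of base point in that lemma,
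\[
\hat\Phi_k(b_k)-\hat\Phi_k(b_j)=\Gamma_k(b_j)-\Gamma_k(b_k)+e(b_k)-e(b_j).
\]
First take the base point $a_i$ with $i=i_\ell$, and take $j=i$. By \eqref{e:quiet} and Lemma~\ref{l:path}(d), simultaneously for all $k\ge i+2$,
\[
S_k\le\tfrac74\lambda_k\Gamma_k(b_i)/h^2+2\zeta\le2\max\{\theta_i,2\}+2\zeta .
\]
Markov's inequality gives the first claim for a large enough $\kappa$.

Next fix $k$, take the base point $a_k$, and call the resulting variable $\zeta'$. For $j\le k-2$,
\[
\hat\Phi_k(b_k)-\hat\Phi_k(b_j)\ge\tfrac14\Gamma_k(b_j)-\tfrac74\Gamma_k(b_k)-2\zeta'h^2/\lambda_k ,
\]
and $\Gamma_k(b_j)\ge(\psi_k-\Gamma_j(b_j))/3$ by Lemma~\ref{l:path}(c). Hence $S_k\ge x_k/12-W$, where
\[
W=\sum_{j\le k-2}2^{j-k}\theta_j+2\theta_k+2\zeta'
\]
has $\E[W^2]\le C$. A no vote implies $1+x_k\le1+12(\kappa+W)$. Markov's inequality applied to the square of the right-hand side gives the second claim.
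\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:key}]
Set $\omega_\ell=\lambda_\ell/\lambda_{i_\ell}\le1$. If $i_\ell=k\ge2$, then $\lambda_\ell^2<\lambda_k\psi_k$. Grouping the levels by the value of $i_\ell$ and summing geometric series,
\[
\sum_\ell\omega_\ell^2\le\frac43\Bigl(1+\sum_{k\ge2}\frac{\psi_k}{\lambda_k}\Bigr)\le\frac83 .
\]
Fix $\ell$ and write $i=i_\ell$, so that $\omega_\ell=w_i$. We may imagine an infinite i.i.d.\ sequence of ballots, of which CARE reads an initial segment.

\textsl{Cost.} If some $k\ge i+2$ goes through $t$ ballots without being rejected, then at least $t/2$ of them are misleading. This has probability at most $2^t16^{-t/2}=2^{-t}$. All other candidates are removed by ballot $\lceil4Lw_i^2\rceil$. The expected number of ballots is thus at most $2+4Lw_i^2$. Each uses $5n_\ell$ samples, which proves (i).

\textsl{Wrong acceptances.} By the same argument, an index $k\ge i+2$ is accepted with probability at most $2^{-m_k}$. Since the numbers $Lw_k^2$ form a geometric sequence,
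\begin{equation}\label{e:high}
\E[w_K^2]\le4w_i^2+\frac1L\sum_kLw_k^2\,2^{-Lw_k^2}\le4w_i^2+\frac CL .
\end{equation}

\textsl{Wrong rejections.} Let $q$ be the probability that $j$ receives a no. Rejection at ballot $t$ requires at least $(t+1)/2$ no votes. If $q\le1/16$, the rejection probability is at most $\sum_{t\ge1}2^tq^{(t+1)/2}\le4q$. Otherwise it is at most $16q$. By Lemma~\ref{l:ballot},
\begin{equation}\label{e:low}
\P(K<j)\le C/(1+x_j)^2\qquad(2\le j\le\ell).
\end{equation}

\textsl{Error of the decision.} Let $\theta=\lambda_K\Gamma_K(\hat a_\ell)/h^2$. The final samples are fresh, so $\E[\theta^2\mid K]\le1$. Define
\[
\rho_\ell=\|\hat a_\ell-a_i\|+|v(\hat a_\ell)-R_i|/h .
\]
By \eqref{e:growth} and Lemma~\ref{l:path}(b),
\[
\|\hat a_\ell-a_K\|\le\sqrt{2\theta}\,w_K,\qquad R_K-2\theta hw_K\le v(\hat a_\ell)\le R_{K+1}+\theta hw_K .
\]
If $K\ge i$, we combine these with \eqref{e:quiet} at $K$ and $K+1$. If $K<i$, we use $R_{K+1}\le R_i$ and, for $K<j\le i$, the relations $\|a_j-a_{j-1}\|\le\sqrt{x_j}\,w_j$ and $R_j-R_{j-1}=hx_jw_j$. In both cases,
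\[
\rho_\ell\le C(1+\theta)w_K+2\sum_{j=2}^i(1+x_j)w_j\,\I\{K<j\}.
\]
By Minkowski's inequality and \eqref{e:low}, the last sum has $L^2$ norm at most $C\sum_{j\le i}w_j\le Cw_i$. With \eqref{e:high}, this gives
\begin{equation}\label{e:rho}
\E[\rho_\ell^2]\le C(\omega_\ell^2+1/L).
\end{equation}

\textsl{Conclusion.} We have $V-R_\ell\le V-V_\ell\le h/2$, and $R_\ell-R_i\le2h$ by \eqref{e:quiet}. Hence \eqref{e:rho} implies (ii). For (iii), let $i'=i_{\ell-1}$ and note that $i'\le i$. Applying \eqref{e:quiet} at level $\ell-1$ with $k=i$ gives $\|a_i-a_{i'}\|\le4\omega_\ell$ and $0\le R_i-R_{i'}\le8h\omega_\ell$. Therefore
\[
\|\hat a_\ell-\hat a_{\ell-1}\|+|v(\hat a_\ell)-v(\hat a_{\ell-1})|/h\le\rho_\ell+2\rho_{\ell-1}+12\omega_\ell ,
\]
and (iii) follows from \eqref{e:rho}.

The caps enter (ii) and (iii) only through \eqref{e:high}. If they all equal $\lceil\log_2L\rceil$, each $k\ge i+2$ is accepted with probability at most $1/L$. Since $\sum_{k\le\ell}w_k^2\le4/3$, the bound $\E[w_K^2]\le4w_i^2+C/L$ still holds.
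\end{proof}

\section{Technical Lemmas for Theorems~\ref{t:pop} and~\ref{t:batch}}\label{s:lower}

Take $\cA=[0,1]$ and $U(a)=aX$, where $X\in\{-1,1\}$ has mean $\mu\in[-1/2,1/2]$. A task is then a coin with bias $\mu$ and value $\max\{\mu,0\}$. For a history $H=(X_1,\dots,X_t)$ of flips of one coin, let
\[
p(x)=\prod_{s\le t}(1+xX_s),\qquad W(x)=\sum_{s\le t}(X_s-x),\qquad Q(x)=t+W(x)^2 .
\]
We consider families $(G_\theta)_{0\le\theta\le\bar\theta}$ of laws of $\mu$ with a common finite support and positive weights that are smooth in $\theta$. Put $m(H)=\int p\,dG_\theta$ and $\sigma(H)=\partial_\theta\ln m(H)$.

\begin{lemma}\label{l:info}
Suppose that the targets under $G_0$ and $G_{\bar\theta}$ differ by at least $8\e$. Suppose also that, under both, an estimator has root mean squared error at most $\e$ and expected cost at most $T_0$. Interrupt it before it exceeds $T=\lceil16T_0\rceil$ flips, and let $H_n$ be the resulting history of coin $n$. Then
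\[
\sup_\theta\sum_n\E_\theta[\sigma(H_n)^2]\ge\frac1{4\bar\theta^2}.
\]
\end{lemma}

\begin{proof}
Let $E$ be the event that the estimator finishes uninterrupted, with an output closer to the target of $G_{\bar\theta}$ than to that of $G_0$. By Markov's inequality, $\P_0(E)\le1/16$ and $\P_{\bar\theta}(E)\ge7/8$.

Number the coins in order of first use. Given the internal randomness, the probability of a transcript is $\prod_nm(H_n)$ times a factor that does not depend on $\theta$. So $\partial_\theta\P_\theta(E)=\E_\theta[\I_E\sum_n\sigma(H_n)]$. At each step, $\sigma(H_n)$ is the posterior mean of $\partial_\theta\ln G_\theta(\{\mu_n\})$. It is therefore a martingale that starts at zero and moves only when coin $n$ is flipped. Distinct coins are never flipped at the same step, so these martingales are orthogonal. By Cauchy--Schwarz, $|\partial_\theta\P_\theta(E)|^2\le\sum_n\E_\theta[\sigma(H_n)^2]$. Since $\P_\theta(E)$ increases by at least $1/2$ over $[0,\bar\theta]$, the claim follows.
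\end{proof}

\begin{lemma}\label{l:diff}
Let $[x-\eta,x+\eta]\subset[-1/2,1/2]$, and suppose that a point $z$ of this interval satisfies $\eta^2Q(z)\le1$. Then $p\le e^8p(z)$ on the interval, and
\[
|p(x+\eta)+p(x-\eta)-2p(x)|\le C\eta^2Q(z)\,p(z).
\]
\end{lemma}

\begin{proof}
For $y$ in the interval, $|W(y)|\le|W(z)|+2\eta t\le3\sqrt{Q(z)}$. Also $(\ln p)'(y)=W(y)/(1-y^2)$ and $|(\ln p)''(y)|\le4t$. Thus $|(\ln p)'|\le4\sqrt{Q(z)}$, which gives the first claim. It follows that $|p''|\le20e^8Q(z)p(z)$ on the interval, which gives the second.
\end{proof}

For the next two lemmas, let $L=\lfloor\log_2(1/(128\e))\rfloor\ge2$, $\eta_i=2^{-i}$, and $\bar\theta=\eta_L/16\in[8\e,16\e)$. Define
\[
G_\theta(\{\eta_i\})=G_\theta(\{-\eta_i\})=\frac1L\Bigl(\frac14+\frac\theta{\eta_i}\Bigr)\in\Bigl[\frac1{4L},\frac1{2L}\Bigr],\qquad i=1,\dots,L .
\]
The remaining mass, which is at least $1/4$, is placed at $0$. The target $\E_\theta\max\{\mu,0\}$ equals a constant plus $\theta$, so Lemma~\ref{l:info} applies. Since $p(0)=1$, we have $m=m(H)\ge1/4$ and
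\begin{equation}\label{e:score}
\sigma(H)=\frac1{Lm}\sum_{i=1}^L\frac{\Delta_i}{\eta_i},\qquad\Delta_i=p(\eta_i)+p(-\eta_i)-2 .
\end{equation}
By Bayes' rule,
\begin{equation}\label{e:bayes}
\frac1m\le4\,\P_\theta(\mu=0\mid H),\qquad\frac{p(\eta_i)+p(-\eta_i)}{Lm}\le4\,\P_\theta(|\mu|=\eta_i\mid H).
\end{equation}

\begin{lemma}\label{l:adaptive}
$T^\star(\e)=\Omega(\e^{-2}\log(1/\e))$.
\end{lemma}

\begin{proof}
Fix a coin, with bias $\mu$ and final history $H$ of length $t$, and write $Q=Q(0)$. If $\eta_i^2Q\le1$, then $|\Delta_i|\le C\eta_i^2Q$ by Lemma~\ref{l:diff}. Otherwise we use $|\Delta_i|\le2+p(\eta_i)+p(-\eta_i)$. Summing the geometric series in \eqref{e:score} and using \eqref{e:bayes},
\[
|\sigma(H)|\le\frac{C\sqrt Q}{L}\,\P_\theta(\mu=0\mid H)+4\sum_{i:\,\eta_i^2Q>1}\frac{\P_\theta(|\mu|=\eta_i\mid H)}{\eta_i}.
\]
The events on the right are disjoint, so Jensen's inequality gives
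\[
\E_\theta[\sigma(H)^2]\le\frac C{L^2}\,\E_\theta\bigl[Q\,\I\{\mu=0\}\bigr]+16\sum_i\eta_i^{-2}\,\P_\theta\bigl(|\mu|=\eta_i,\ \eta_i^2Q>1\bigr).
\]
Let $\P^x$ be the law of the whole transcript given that this coin has bias $x$, and let $Q^*$ be the maximum of $Q$ over the run. At any step, the likelihood ratio of $\P^x$ to $\P^0$ is $p(x)$. At the first step when $\eta_i^2Q>1$, we have $p(\pm\eta_i)\le\frac32e^8$, by Lemma~\ref{l:diff} applied one flip earlier. Hence $\P^{\pm\eta_i}(\eta_i^2Q>1)\le C\,\P^0(\eta_i^2Q^*>1)$, and
\[
\E_\theta[\sigma(H)^2]\le\frac C{L^2}\E^0[Q^*]+\frac CL\sum_i\eta_i^{-2}\,\P^0(Q^*>\eta_i^{-2})\le\frac CL\E^0[Q^*].
\]
Under $\P^0$, the sum $W(0)$ is a martingale with final second moment $\E^0[t]$. Doob's inequality gives $\E^0[Q^*]\le5\E^0[t]\le20\E_\theta[t]$. Summing over coins, Lemma~\ref{l:info} yields $CT/L\ge\e^{-2}$.
\end{proof}

\begin{lemma}\label{l:batch}
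$T^\star_{\mathrm{batch}}(\e)=\Omega(\e^{-2}\log(1/\e)\log\log(1/\e))$.
\end{lemma}

\begin{proof}
Interrupt the estimator before any batch that would take it beyond $T$ flips. Given the past, each history then consists of a fixed number $t$ of flips of a fresh coin. Let $\beta=(\ln L)/2$. From $\E^0[p(x)p(y)]=(1+xy)^t$ we get
\[
\E^0[\Delta_i^2]=2(1+\eta_i^2)^t+2(1-\eta_i^2)^t-4\le4\bigl(\cosh(\eta_i^2t)-1\bigr)\le2(\eta_i^2t)^2e^{\eta_i^2t}.
\]
Moreover, $\E_\theta[(\Delta_i/m)^2]=\E^0[\Delta_i^2/m]\le4\E^0[\Delta_i^2]$. So the terms of \eqref{e:score} with $\eta_i^2t\le\beta$ have total $L^2$ norm at most
\[
CL^{-3/4}\,t\sum_{i:\,\eta_i^2t\le\beta}\eta_i\le CL^{-3/4}\sqrt{\beta t}.
\]
In the other terms, the constant $-2$ in $\Delta_i$ contributes at most $CL^{-1}\sqrt{t/\beta}$ in absolute value. By \eqref{e:bayes} and Jensen's inequality, what remains has second moment at most $(16/L)\sum_{i:\,\eta_i^2t>\beta}\eta_i^{-2}\le Ct/(\beta L)$. Altogether,
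\[
\E_\theta[\sigma(H)^2]\le Ct\Bigl(\frac\beta{L^{3/2}}+\frac1{\beta L}\Bigr)\le\frac{Ct}{L\ln L}.
\]
Summing over coins, Lemma~\ref{l:info} yields $CT/(L\ln L)\ge\e^{-2}$.
\end{proof}

\section{An Impossibility Result Without Convexity}\label{s:imposs}

The MLMC bound holds for every Lipschitz function of a mean. We close by showing that it cannot be improved in that generality, even for coins.

\begin{theorem}
There is a $1$-Lipschitz $f\colon\R\to\R$ such that estimating $\E[f(\mu)]$ with root mean squared error $\e$, for all populations of coins, requires worst-case expected cost $\Omega(\e^{-2}\log^2(1/\e))$.
\end{theorem}

\begin{proof}
Now let $\eta_i=8^{-i}$. For digits $d_i\in\{-1,0,1\}$, set $f(\sum_id_i\eta_i)=\frac12\sum_i|d_i|\eta_i$. If two digit sequences first differ at position $j$, the points differ by at least $5\eta_j/7$ and the values by at most $4\eta_j/7$. So $f$ is well defined and extends to a $1$-Lipschitz function on $\R$.

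Let $L=\lfloor\log_8(1/(64\e))\rfloor\ge1$ and $\bar\theta=8\e/L\le\eta_L/8$. Under $G_\theta$, let $\mu=\sum_{i\le L}d_i\eta_i$, with independent digits such that $\P(d_i=1)=\P(d_i=-1)=1/4+\theta/\eta_i$. Every digit takes each of its three values with probability at least $1/4$. The target equals a constant plus $L\theta$, so Lemma~\ref{l:info} applies. For a fixed history, writing $y_i=\mu-d_i\eta_i$,
\[
\partial_\theta m(H)=\sum_{i\le L}\eta_i^{-1}\,\E_{\mu\sim G_\theta}\bigl[p(y_i+\eta_i)+p(y_i-\eta_i)-2p(y_i)\bigr].
\]
The expression in brackets is at most $C\sum_zp(z)\min\{1,\eta_i^2Q(z)\}$ in absolute value, where $z$ ranges over $y_i$ and $y_i\pm\eta_i$. This is trivial if all three minima equal one, and follows from Lemma~\ref{l:diff} otherwise. Therefore
\[
|\sigma(H)|\le C\,\E_\theta\Bigl[\sum_i\min\{\eta_i^{-1},\eta_iQ(\mu)\}\Bigm|H\Bigr]\le C\,\E_\theta\bigl[\sqrt{Q(\mu)}\bigm|H\bigr].
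\]
Given $\mu$, the sum $W(\mu)$ is a martingale to which each flip of the coin adds conditional variance at most one. So $\E_\theta[\sigma(H)^2]\le C\,\E_\theta[Q(\mu)]\le C\,\E_\theta[t]$. Summing over coins, Lemma~\ref{l:info} yields $CT\ge L^2/\e^2$.
\end{proof}

\end{document}
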